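# Multilinear Monomials with Mixed Sign Domains: Facets of the Convex and Concave Envelopes in Arbitrary Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization algorithms relax products of variables, and the tightest relaxations over a box are the convex and concave envelopes. For general boxes with mixed sign bounds, their facets are known up to degree three. This paper characterizes the facets in every degree $n$ for every box containing the origin. They are the members of an explicit list of hyperplanes, indexed by nested words, that pass a test at no more than $(3n+1)/2$ vertices. If no interval is symmetric or has zero as a bound, each envelope has $F\ge n!/6^n$ facets and the list has $F^{1+o(1)}$ members. The characterization extends to every box in which some interval contains zero, given the facets for products of the variables whose intervals exclude zero. These facets are known when there are at most three such variables. For quadrilinear monomials, all facets are given in closed form over every box in which some interval contains zero.

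**Key words:** Concave envelope, Convex envelope, Multilinear monomial, Quadrilinear monomial, Mixed sign domain

## 1. Introduction

Spatial branch and bound replaces each nonconvex term by convex underestimators and concave overestimators. For the monomial $x_1\cdots x_n$ on a box $\mathbf x=\prod_i[\underline x_i,\overline x_i]$, the best such estimators, the envelopes, are polyhedral and are determined by the values at the vertices (Rikun, 1997). Knowing their facets allows the term to be relaxed with one additional variable.

The bilinear facets are due to McCormick (1976) and Al-Khayyal and Falk (1983). Meyer and Floudas found the trilinear facets, both for one-signed domains (2004a) and for mixed sign domains (2004b). The latter result is the one extended here. In higher degree the known descriptions concern special boxes. Tawarmalani et al. (2013) give concave envelopes of supermodular functions, including the monomial on a nonnegative box. Luedtke et al. (2012) and Adams et al. (2019) treat boxes symmetric about the origin, and Xu et al. (2020) study symmetric polynomials with equal bounds. Lee et al. (2026) treat nonnegative boxes with at most one positive lower bound. Quadrilinear terms on general boxes have been relaxed by composing envelopes of lower degree (Cafieri et al., 2010). Makhoul and Speakman (2025) note that complete facet descriptions beyond degree three are not generally available.

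Call $x_i$ *mixed* if $\underline x_i\le0\le\overline x_i$, and *one-signed* otherwise. We assume throughout that $\underline x_i<\overline x_i$ and that at least one variable is mixed.

Theorem 3.1 characterizes the facets for any number of mixed variables, by a list of candidates and a short test. Theorem 3.2 gives closed forms for at most three mixed variables. Both theorems use the facets for products of the one-signed variables. They are fully explicit when there are at most three of these, and are reductions to the one-signed problem otherwise. Theorem 3.3 completes the closed forms in degree four. Section 6 shows that the list is nearly as short as possible on asymmetric boxes with the origin in their interior. It also shows that a table of all subdivisions, as given for $n=3$, would need $2^{\Omega(n^2)}$ cases.

Let $N=\{1,\dots,n\}$, let $M=\{1,\dots,m\}$ index the mixed variables, and let $P=N\setminus M$. Let $c_i$ be a bound on $x_i$ of largest absolute value and $c_i'$ the other bound. Put
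$$C=\prod_i c_i,\qquad r_i=|c_i'/c_i|,\qquad t_i=\frac{c_i-x_i}{c_i-c_i'}.$$
We number the mixed variables so that $1\ge r_1\ge\dots\ge r_m\ge0$. For $p\in P$ we have $0<r_p<1$.

The box becomes $t\in[0,1]^n$, and we identify its vertices with subsets $S\subseteq N$. Write $r^S=\prod_{i\in S}r_i$, and write $\gamma(S)=\sum_{i\in S}\gamma_i$ for a vector $\gamma$. For $\sigma=\pm1$ define
$$f(S)=\sigma(-1)^{|S\cap M|}\,r^S.$$
We call $S$ *positive* or *negative* according to the sign of $\sigma(-1)^{|S\cap M|}$, even if $r^S=0$.

A *minorant* is an affine function $L(t)=L(\emptyset)+\gamma\cdot t$ with $L\le f$ at all vertices. The vector $\gamma$ is its *slope*, and the vertices where $L=f$ are its *contacts*. A *facet* is a minorant whose contacts affinely span $\mathbb R^n$, that is, a vertex of the polyhedron of minorants. Its *cell* is the convex hull of its contacts. The cells subdivide the cube.

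**PROPOSITION 1.1.** *(a) For $\sigma=\operatorname{sign}C$, the facets of the convex envelope of $x_1\cdots x_n$ are $w=|C|\,L(t)$, where $L$ runs over the facets just defined.*

*(b) Let $r^\nu\to r$, with $M$ and $\sigma$ fixed. Every facet for $r$ is the limit, along a subsequence, of facets for $r^\nu$ that all have the same contacts.*

The proof is in the appendix.

For $Q\subseteq P$, let $\mathcal F(Q)$ be the set of facets of the function $T\mapsto r^T$ on the subsets of $Q$. These cannot be avoided: when $r_m>0$, a positive multiple of this function is the restriction of $f$ to a face of the cube. For $|Q|\le1$ the function is affine and is its only facet. For $|Q|=2,3$ the facets interpolate it on the following families (McCormick, 1976; Meyer and Floudas, 2004a).

- For $Q=\{p,q\}$: the families $\{\emptyset,p,q\}$ and $\{p,q,pq\}$.
- For $Q=\{p,q,s\}$ with $r_p\ge r_q\ge r_s$: the families $\{\emptyset,p,q,s\}$ and $\{pq,ps,qs,pqs\}$, and the four families formed by $s$, $pq$, one of $p,qs$, and one of $q,ps$.

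## 2. Facet Classes in Arbitrary Degree

Meyer and Floudas (2004b) sort the trilinear facets into four types of simplex. In arbitrary degree the types are indexed by words. The lemmas of this section are proved in the appendix.

A *word* is a sequence $\omega=e_1\cdots e_k$ of letters from $N$, in which every letter has exactly one *marked* occurrence, such that:

- **(W1)** $e_1=e_k=1$, and consecutive letters differ;
- **(W2)** no letter smaller than $j$ lies between two occurrences of $j$;
- **(W3)** each letter of $P$ occurs only once.

Let $B_s$ be the set of letters marked in positions $1,\dots,s$, with $B_0=\emptyset$. A position with $e_s\in M$ defines the negative vertex
$$V_s=\begin{cases}B_s&\text{if $B_s$ is negative,}\\ B_s\,\triangle\,\{e_s\}&\text{if $B_s$ is positive.}\end{cases}$$
Let $\mathcal V(\omega)$ be the set of these vertices.

A *cap* of $\omega$ is a family $\{B_s\cup T: T\text{ is a contact of }\ell\}$, where $B_s$ is positive and $\ell\in\mathcal F(P\setminus B_s)$. When $P=\emptyset$, a cap is a single positive set $B_s$.

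A *simplex of $\omega$* is a set $\Sigma$ of $n+1$ affinely independent vertices taken from $\mathcal V(\omega)$ and one cap. Let $L_\Sigma$ be the affine function equal to $f$ on $\Sigma$.

When $P=\emptyset$, the simplices depend only on $n$ and $\sigma$. With $y_s=L_\Sigma(B_s)$, the coefficients of $L_\Sigma$ are then given by
$$
\begin{aligned}
y_s-y_{s-1}&=\gamma_{e_s}\ \text{ if position $s$ is marked, and $0$ otherwise},\\
y_s+\varepsilon_s\gamma_{e_s}&=-r^{V_s}\ \text{ if }V_s\in\Sigma,\\
y_s&=r^{B_s}\ \text{ if $B_s\in\Sigma$ is positive},
\end{aligned}\tag{2.1}
$$
where $\varepsilon_s=|V_s|-|B_s|\in\{-1,0,1\}$.

**LEMMA 2.1.** *A word has length at most $2n-1$. If $P=\emptyset$, then $|\mathcal V(\omega)|\le(3n-1)/2$, and all words together have at most $15^n n!$ simplices. Moreover, eliminating the letters in the order $n,\dots,1$ decides affine independence and solves (2.1) in $O(n)$ arithmetic operations.*

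Words also arise from slopes. For positive ratios put
$$a_i=-\log r_i,\qquad u_i(\lambda)=\gamma_i-\lambda a_i .$$
Call $(r,\gamma)$ *generic* if $1>r_1>\dots>r_m>0$, the zeros of $u_1,\dots,u_n$ are distinct, and $\min_{i\in M}|u_i|$ is attained by only one index at each of these zeros.

For a generic pair, let $\lambda$ decrease from $+\infty$ to $-\infty$. Record the successive indices $i\in M$ that minimize $|u_i(\lambda)|$ on open intervals. When some $u_p$ with $p\in P$ changes sign, record a marked $p$ and then repeat the current index. For $i\in M$, mark the occurrence during which $u_i$ changes sign.

For an arbitrary pair $(r,\gamma)$, a *word of $\gamma$* is any sequence recorded by generic pairs arbitrarily close to $(r,\gamma)$.

**LEMMA 2.2.** *Every recorded sequence is a word, and every slope has a word. Let $L$ be affine and let $\omega$ be a word of its slope. Then the maximum of $L-f$ over the negative vertices is attained in $\mathcal V(\omega)$. If $r_1>\dots>r_m>0$, every maximizer lies in $\mathcal V(\omega)$.*

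**LEMMA 2.3.** *Let $L$ have slope $\gamma$ and satisfy $L\le f$ at all negative vertices. Let $\{i:\gamma_i>0\}\subseteq W\subseteq\{i:\gamma_i\ge0\}$.*

*(a) $L$ is a minorant if and only if $W$ is negative or $L(W\cup T)\le f(W\cup T)$ for all $T\subseteq P\setminus W$.*

*(b) Suppose that $L$ is a minorant and all ratios are positive. Then there is an $\ell\in\mathcal F(P\setminus W)$ such that every positive contact of $L$ has the form $W\cup T$ with $T$ a contact of $\ell$.*

Several of the tools are classical. Maximizing a convex function of a few linear forms by parametric linear optimization is the method of Hassin and Tamir (1989) and Onn and Rothblum (2004). Correcting parity at the cheapest coordinate is the standard way to optimize over the parity polytope of Jeroslow (1975). Adams et al. (2019) use that polytope for symmetric boxes. Recording the successive minimizers of a family of functions goes back to Davenport and Schinzel (1965), and (W2) is the nesting rule of Stirling permutations (Gessel and Stanley, 1978).

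## 3. Main Results: Facets of the Convex Envelope

The theorems of this section hold for either value of $\sigma$. For the convex envelope, take $\sigma=\operatorname{sign}C$ and read each facet as $w\ge|C|\,L(t)$. For a set $X$, write $t_j^X=1-t_j$ if $j\in X$, and $t_j^X=t_j$ otherwise.

### 3.1. CASE 1: ANY NUMBER $m\ge1$ OF MIXED VARIABLES

**THEOREM 3.1.** *The facets are exactly the functions $L=L_\Sigma$, with $\Sigma$ a simplex of some word, that satisfy the two conditions below. Here $\gamma$ is the slope of $L$, $\omega$ is any one word of $\gamma$, and $W=\{i:\gamma_i>0\}$.*
$$L(V)\le-r^V\quad\text{for all }V\in\mathcal V(\omega),\tag{3.1}$$
$$L(W\cup T)\le r^{W\cup T}\quad\text{for all }T\subseteq P\setminus W,\ \text{ if $W$ is positive}.\tag{3.2}$$
*If $r_1>\dots>r_m>0$, then all contacts of a facet lie in $\mathcal V(\omega)$ and one cap of this same word $\omega$.*

Suppose that the box contains the origin, so that $P=\emptyset$. Then there are at most $15^n n!$ candidates, each given by (2.1). Conditions (3.1) and (3.2) involve at most $(3n+1)/2$ of the $2^n$ vertices. Different simplices give the same facet when they lie in a common cell.

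### 3.2. CASE 2: $1\le m\le3$

Let $X_1,X_2,\dots$ be those of the following sets that are contained in $M$:
$$\{1\},\{2\},\{3\},\{1,2,3\}\quad(\sigma=1),\qquad\qquad \emptyset,\{1,2\},\{1,3\},\{2,3\}\quad(\sigma=-1).$$
These are the negative subsets of $M$, and the numbers $\mu_i=r^{X_i}$ are nonincreasing. For $g\in\mathbb R^P$ and $X\subseteq M$ put
$$h_g(X)=\min_{T\subseteq P}\big(f(X\cup T)-g(T)\big).\tag{3.3}$$

Let $\Theta$ be a family of subsets of $M$ with at least one negative member and at most one positive member $U$. Make the following choices:

- an ordered subset $R=\{p_1,\dots,p_k\}$ of $P$, with $R=P$ if $\Theta$ has no positive member;
- indices $i_1\le\dots\le i_k$ with $X_{i_s}\in\Theta$;
- a facet $\ell\in\mathcal F(Q)$, where $Q=P\setminus R$.

With $d_s=r_{p_1}\cdots r_{p_{s-1}}(1-r_{p_s})$, define
$$g_{p_s}=\mu_{i_s}d_s,\qquad g_q=r^{U\cup R}\big(\ell(\{q\})-\ell(\emptyset)\big)\quad(q\in Q).\tag{3.4}$$
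Let $G(\Theta)$ be the set of vectors obtained in this way. For them the minima (3.3) are
$$h_g(X_i)=-\mu_i-\sum_s\max(\mu_{i_s}-\mu_i,0)\,d_s,\qquad h_g(U)=r^{U\cup R}\ell(\emptyset)-g(R).\tag{3.5}$$
The first formula holds for every $i$. When $R=P$, the second holds for every positive $U\subseteq M$. If $P=\emptyset$, then $G(\Theta)$ consists of the empty vector and $h_g=f$.

For $m=3$ put $U_i=M\setminus X_i$ and $\Theta^*=\{X_1,X_2,X_3,X_4,U_1\}$, and define
$$b_i=1-\tfrac12\sum_{j\in M}t_j^{X_i},\qquad K_g=\sum_{p\in P}g_pt_p+\sum_{i=1}^4h_g(X_i)\,b_i,$$
$$E(g)=h_g(X_2)+h_g(X_3)+h_g(X_4)-h_g(X_1)-2h_g(U_1).$$
Let $\mathcal C(g)$ consist of the vertices $X\cup T$ with $X\in\Theta^*$ and $T$ a minimizer in (3.3). Two vectors $g',g''\in G(\Theta^*)$, possibly equal, are *adjacent* if $\mathcal C(g')\cap\mathcal C(g'')$ affinely spans $\mathbb R^n$.

**THEOREM 3.2.** *For $m=1,2$ the facets are exactly the functions in (a). For $m=3$ they are exactly those in (a)–(d).*

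*(a) For positive $U\subseteq M$ and $g\in G(\{U\}\cup\{U\triangle\{j\}:j\in M\})$, the function*
$$\sum_{p\in P}g_pt_p+h_g(U)+\sum_{j\in M}\big(h_g(U\triangle\{j\})-h_g(U)\big)\,t_j^U .$$
*The only condition is that $E(g)\le0$ when $m=3$ and $U=U_1$.*

*(b) $K_g$, for $g\in G(\Theta^*\setminus\{U_1\})$ with $E(g)\le0$.*

*(c) $K_g-E(g)\,b_j$, for $j\in\{2,3,4\}$ and $g\in G(\Theta^*\setminus\{X_j\})$ with $E(g)\ge0$.*

*(d) $K_g$, for $g$ on a segment between adjacent members of $G(\Theta^*)$ with $E(g)=0$.*

The function $E$ is affine on each segment in (d), so its zero is found by linear interpolation. For $|P|=1$, the slopes in (d) are the members of $G(\Theta^*)$ at which $E$ vanishes, and the zeros between consecutive members at which $E$ has opposite signs. For $n=3$ the theorem covers all six cases of Meyer and Floudas (2004b).

### 3.3. CASE 3: $m=n=4$

Let $A=\{1\}$ if $\sigma=1$, and $A=\emptyset$ if $\sigma=-1$. For a positive vertex $U$, let $A_U$ be the one of $A$ and $N\setminus A$ that agrees with $U$ in exactly one coordinate. Call this coordinate $i(U)$. Put
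$$H_U=f(U)+\sum_{j\in N}\big(f(U\triangle\{j\})-f(U)\big)\,t_j^U,\tag{3.6}$$
$$\varphi_U=\sum_{j\in N}t_j^U-1,\qquad \psi_U=t^U_{i(U)},\qquad K_U=H_U-\tfrac12\big(H_U(A_U)-f(A_U)\big)\varphi_U .$$
For a positive vertex $W$, let $\Delta_{UW}=K_U(W)-f(W)$.

**THEOREM 3.3.** *For $m=n=4$ the facets are exactly the following functions, where $U,U',W$ range over the positive vertices.*

*(a) $K_U$, if $\Delta_{UW}\le0$ for all $W$.*

*(b) $K_U-\dfrac{\Delta_{UW}}{\chi(W)}\,\chi$, for $\chi\in\{\varphi_U,\psi_U\}$ with $\Delta_{UW}\,\chi(W)>0$.*

*(c) $\dfrac{\Delta_{UW}K_{U'}-\Delta_{U'W}K_U}{\Delta_{UW}-\Delta_{U'W}}$, if $|U\triangle U'|=2$, $i(U)\notin U\triangle U'$ and $\Delta_{UW}>0>\Delta_{U'W}$.*

### 3.4. ILLUSTRATION 1

Let $\mathbf x=[-1,5]\times[-1,6]\times[-1,7]\times[-1,8]$. Then $C=1680$ and $\sigma=1$. The word $1\,2\,3\,\hat4\,\hat3\,\hat2\,\hat1$, with hats as marks, has the vertices $\{1\},\{2\},\{3\},\{4\},\{2,3,4\}$, and $N$ is one of its caps.

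At the four singletons and at $N$ the monomial takes the values $-336,-280,-240,-210,1$. Interpolation gives
$$1680\,L=\tfrac13(-1067+59t_1+227t_2+347t_3+437t_4).$$
The word of this slope is the word we started from, and $W=N$. The only remaining condition is at $\{2,3,4\}$, where it reads $-56/3\le-5$. It holds, so we obtain the facet
$$w\ge1-\tfrac{59}{18}(x_1+1)-\tfrac{227}{21}(x_2+1)-\tfrac{347}{24}(x_3+1)-\tfrac{437}{27}(x_4+1).$$
In Theorem 3.3 this is item (b) with $U=\emptyset$, $\chi=\varphi_U$ and $W=N$.

## 4. Main Results: Facets of the Concave Envelope

The concave envelope of the monomial is minus the convex envelope of its negative. Replacing $\sigma$ by $-\sigma$ exchanges the positive and negative vertices and leaves the words unchanged.

**COROLLARY 4.1.** *The facets of the concave envelope are $w=-|C|\,L(t)$, where $L$ runs over the facets of Section 3 with $\sigma=-\operatorname{sign}C$. In particular, Theorems 3.2 and 3.3 give both envelopes of $x_1x_2x_3x_4$ in closed form on every box with a mixed variable.*

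The last assertion holds because $|P|\le3$ on such a box.

### 4.1. ILLUSTRATION 2

Let $\mathbf x=[-2,3]^3\times[1,4]$, so that $m=3$, $C=108$ and $\sigma=-1$. We multiply $f$ by $108$. Then $\mu=(108,48,48,48)$ and $G(\Theta^*)=\{-24,36,81\}$. At these three slopes $E$ equals $-100$, $20$ and $-25$.

Items (a), (b) and (c) of Theorem 3.2 give ten, one and three distinct facets. The zeros of $E$ are $26$ and $56$, so item (d) gives the remaining two:
$$w\le6(x_1+x_2+x_3)+\tfrac{26}{3}x_4+\tfrac{58}{3},\qquad w\le4(x_1+x_2+x_3)+\tfrac{56}{3}x_4-\tfrac83 .$$

## 5. Proofs for the Facets of the Envelopes

### 5.1. PROOF OF THEOREM 3.1

If $L_\Sigma$ satisfies (3.1) and (3.2), it is a minorant by Lemmas 2.2 and 2.3(a). Its contacts include $\Sigma$, so it is a facet.

Conversely, let $L$ be a facet. It satisfies (3.1) and (3.2) because it is a minorant. Suppose first that $r_1>\dots>r_m>0$, and let $\omega$ be a word of $\gamma$. By Lemma 2.2 all negative contacts lie in $\mathcal V(\omega)$.

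For a generic pair $(r',\gamma')$ recording $\omega$, the set $\{i:\gamma_i'>0\}$ is one of the $B_s$. If this pair is close to $(r,\gamma)$, then
$$\{i:\gamma_i>0\}\subseteq B_s\subseteq\{i:\gamma_i\ge0\}.$$
Lemma 2.3(b), applied with $W=B_s$, puts all positive contacts in one cap of $\omega$. Any $n+1$ affinely independent contacts therefore form a simplex $\Sigma$ of $\omega$, and $L=L_\Sigma$.

For other ratios, apply Proposition 1.1(b) with $r_1^\nu>\dots>r_m^\nu>0$ and with the ratios in $P$ fixed. The common contact set contains a simplex $\Sigma$ of some word. This notion does not depend on $r_1,\dots,r_m$, so in the limit $L=L_\Sigma$. ∎

### 5.2. PROOF OF THEOREM 3.2

Call $g$ *rigid* for $\Theta$ if the differences $\mathbf 1_T-\mathbf 1_{T'}$ span $\mathbb R^P$, where $T,T'$ are minimizers in (3.3) for a common $X\in\Theta$. The part of the next proposition that concerns $R$ is the staircase construction of Lovász (1983) and Tawarmalani et al. (2013).

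**PROPOSITION 5.1.** *Every $g\in G(\Theta)$ satisfies (3.5) and is rigid for $\Theta$. If $r_m>0$, every vector rigid for $\Theta$ belongs to $G(\Theta)$.*

*Proof.* Let $g\in G(\Theta)$ and $R_s=\{p_1,\dots,p_s\}$. Each $q\in Q$ is omitted by some contact $T$ of $\ell$, and $\ell(T\cup\{q\})\le r_qr^T<\ell(T)$. Hence $g\le0$ on $Q$, while $g\ge0$ on $R$. In (3.3) we may therefore take $T\subseteq R$ for a negative set and $T\supseteq R$ for a positive set.

For $T\subseteq R$, telescoping gives
$$1-r^T=\sum_{p_s\in T}(1-r_{p_s})\,r^{T\cap R_{s-1}}\ \ge\ \sum_{p_s\in T}d_s,\tag{5.1}$$
with equality for the initial segments $R_s$. The objective for $X_i$ is thus at least $-\mu_i-\sum_{p_s\in T}(\mu_{i_s}-\mu_i)d_s$, again with equality for initial segments. Since $\mu_{i_s}$ is nonincreasing, this proves the first formula in (3.5). It also shows that $R_{s-1}$ and $R_s$ are both minimizers for $X_{i_s}$.

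For $U$ and $T=R\cup T'$, the objective is $r^{U\cup R}\big(r^{T'}-\ell(T')+\ell(\emptyset)\big)-g(R)$. It is minimized at the contacts $T'$ of $\ell$. This proves the second formula and rigidity.

Now let $r_m>0$ and let $g$ be rigid. Put $R=\{p:g_p\ge0\}$ and $Q=P\setminus R$. Every minimizer for a negative set lies in $R$, and every minimizer for $U$ contains $R$. So the differences for the negative members span $\mathbb R^R$, and those for $U$ span $\mathbb R^Q$. In particular $Q=\emptyset$ if there is no $U$. Otherwise
$$\ell(T')=\big(h_g(U)+g(R)+g(T')\big)/r^{U\cup R}$$
is a minorant of $r^{T'}$ with spanning contacts. Thus $\ell\in\mathcal F(Q)$, and $g_q$ is as in (3.4).

Let $T$ be a minimizer for $X_i$ and put $\lambda=\mu_ir^T$. Comparing $T$ with $T\triangle\{p\}$ gives $g_p\ge\lambda(1/r_p-1)>\lambda(1-r_p)$ for $p\in T$, and $g_p\le\lambda(1-r_p)$ for $p\notin T$. Hence all these minimizers are initial segments $R_s$ of one ordering of $R$, by decreasing $g_p/(1-r_p)$.

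Equal values $\mu_i$ have the same minimizers, so we keep one index for each value. If $T,T'$ are minimizers for $X_i,X_j$ with $\mu_i>\mu_j$, adding their optimality inequalities gives $(\mu_i-\mu_j)(r^T-r^{T'})\ge0$. Thus $T\subseteq T'$.

The minimizers for successive values therefore occupy successive ranges of $s$, which share at most an endpoint. Their differences can span $\mathbb R^R$ only if each pair $R_{s-1},R_s$ minimizes for a common $X_{i_s}\in\Theta$. Then $i_1\le\dots\le i_k$ and $g_{p_s}=\mu_{i_s}d_s$. ∎

Let $L$ be affine, with slope $g$ in the coordinates $P$. It is a minorant if and only if $L(X)\le h_g(X)$ for all $X\subseteq M$. Its contacts are then the sets $X\cup T$ with $L(X)=h_g(X)$ and $T$ a minimizer.

For negative $X$ and positive $U$ we have
$$h_g(X)\le h_g(U),\quad\text{strictly if }r_m>0.\tag{5.2}$$
This has the following consequence, for any $m$.

**PROPOSITION 5.2.** *Suppose that $L\le h_g$ on the negative subsets of $M$, and that $L(U)=h_g(U)$ for a positive $U$. Then $L(U')\le h_g(U')$ for every other positive $U'\subseteq M$, strictly if $r_m>0$.*

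*Proof.* By (5.2), $L(U\triangle\{j\})\le L(U)$ for every $j\in M$. Choose $j\in U\triangle U'$. Since $L$ is affine, $L(U')\le L(U\triangle\{j\})\le h_g(U\triangle\{j\})$. Now apply (5.2) again. ∎

For $m=3$, every affine $L$ satisfies
$$2L(U_i)=\sum_{k\ne i}L(X_k)-L(X_i).\tag{5.3}$$
Put $E_i=\sum_{k\ne i}h_g(X_k)-h_g(X_i)-2h_g(U_i)$, so that $E_1=E(g)$. Since $h_g(X_1)\le h_g(X_i)$, inequality (5.2) gives $E_i\le0$ for $i\ne1$, strictly if $r_m>0$.

*The listed functions are facets.* We have $b_i(X_i)=1$, and $b_i(X_k)=0$, $b_i(U_k)=\frac12$ for $k\ne i$. Also $K_g(U_1)=h_g(U_1)+E(g)/2$. So each function in (a)–(c) equals $h_g$ on its family $\Theta$, which consists of $m+1$ affinely independent sets.

For $m\le2$ the family contains all negative subsets of $M$, and Proposition 5.2 shows that the function is a minorant. For $m=3$, in (a) and (c) one negative set remains to be checked. The condition there is $E_i\le0$ in (a) with $U=U_i$, and $E(g)\ge0$ in (c). In (b), identity (5.3) reduces validity to $E_i\le0$ for all $i$. Thus all these functions are minorants, and by rigidity their contacts span $\mathbb R^n$.

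In (d), $K_g$ is a minorant equal to $h_g$ on $\Theta^*$. A minimizer common to $g'$ and $g''$ remains a minimizer along the segment. Hence the contacts of $K_g$ include the spanning set $\mathcal C(g')\cap\mathcal C(g'')$.

*Every facet is listed.* Suppose that $r_m>0$. For a facet $L$, let $\Theta=\{X\subseteq M:L(X)=h_g(X)\}$. This family affinely spans $\mathbb R^M$, and it has at most one positive member by Proposition 5.2. If $m=3$ and both $U_i$ and $X_i$ belong to $\Theta$, then (5.3) gives $E_i\ge0$, so $i=1$.

It follows that $\Theta$ is one of the families in (a)–(c), or is $\Theta^*$. In the first situation $\Theta$ has $m+1$ members, so the contacts can span only if $g$ is rigid. Proposition 5.1 gives $g\in G(\Theta)$, and validity gives the stated condition on $E$.

Let $\Theta=\Theta^*$. Then $L=K_g$, $E(g)=0$, and the contact set is $\mathcal C(g)$. If $g$ is rigid, (d) applies with $g'=g''=g$.

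Otherwise the differences of minimizers span a hyperplane of $\mathbb R^P$, because $|P|+4$ affinely independent contacts lie over five sets $X$. The set $I=\{\tilde g:\mathcal C(\tilde g)\supseteq\mathcal C(g)\}$ is then a closed interval of a line, with $g$ in its relative interior. On $I$ the function $E$ is affine. It is not identically zero, since distinct functions $K_{\tilde g}$ cannot all interpolate $f$ on $\mathcal C(g)$.

If $I$ were unbounded in a direction $z$, every minimizer $T$ occurring in $\mathcal C(g)$ would maximize $z(T)$ over the subsets of $P$. The five values of $h$ would then change at the same rate, and $E$ would be identically zero. So $I=[g',g'']$. At each end a new minimizer appears and supplies a difference outside the hyperplane. Thus $g'$ and $g''$ are rigid, belong to $G(\Theta^*)$, and are adjacent.

If $r_m=0$, apply Proposition 1.1(b) with positive ratios in $M$ and fixed ratios in $P$. Along a subsequence, the item and all discrete choices are constant. The formulas are continuous in $r$, and weak inequalities and minimizers persist in the limit. Hence the limit is listed. ∎

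It remains to justify the remarks after the theorem. Let $g'\ne g''$ be adjacent. Their common vertices lie over all five members of $\Theta^*$. Otherwise they would lie over four affinely independent members, and two affine functions, with slopes $g'$ and $g''$ in $P$, would interpolate $f$ on a spanning set. So $E$ is affine on the segment.

For $|P|=1$, the members of $G(\Theta^*)$ are the breakpoints of the five functions $g\mapsto h_g(X)$. Distinct adjacent members are therefore consecutive. Conversely, suppose that $E$ has opposite signs at consecutive members. Then exactly one affine function interpolates $f$ at their five common vertices, so they are adjacent.

### 5.3. PROOF OF THEOREM 3.3

Let $D$ be the five-dimensional polyhedron of affine functions with $L\le f$ at the eight negative vertices. These vertices form four complementary pairs. An affine function may take any values on them for which the four sums $L(V)+L(N\setminus V)$ have a common value $s$.

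The product $r^Vr^{N\setminus V}$ is the same for all pairs, and $A$ maximizes $r^V$ among the negative vertices. So the smallest of the four sums for $f$ is $s_0=f(A)+f(N\setminus A)$, and $s\le s_0$ on $D$.

The face $s=s_0$ is a product of three segments, some possibly of length zero. A vertex of this face has the contacts $A$, $N\setminus A$, and a triple with one member from each other pair.

The neighbours of a positive vertex $U$ include one member of each pair. Distinct positive vertices share at most two neighbours, so the eight sets $U$ give all eight triples. The function $\varphi_U$ vanishes at the neighbours of $U$ and equals $2$ at the other negative vertices. Hence the vertex of the face belonging to $U$ is $K_U$. Two triples share two members exactly when $|U\triangle U'|=2$ and $i(U)\notin U\triangle U'$. These pairs account for all edges of the face.

When $s<s_0$, at most one member of each pair is a contact. So $D$ has no vertex there, and an edge there has exactly one contact in each pair. These contacts are the triple of some $U$, together with $N\setminus A_U$ or $A_U$. They are the negative vertices where $\varphi_U$, respectively $\psi_U$, vanishes. The remaining edges of $D$ are therefore the rays $K_U-\tau\varphi_U$ and $K_U-\tau\psi_U$, $\tau\ge0$.

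A facet without positive contacts is a vertex of $D$. By Proposition 5.2, the minorants having a given positive contact $W$ form the section $D\cap\{L(W)=f(W)\}$. The vertices of this section are the vertices of $D$ on the hyperplane and the points where an edge of $D$ crosses it. The vertices of $D$ that are minorants give (a). Crossings on rays give (b), and crossings on segments give (c). ∎

## 6. Comparison with the Trilinear Description

In degree three each envelope has at most six facets, each simplex has volume $1/3!$ or $2/3!$, and a few cases cover all boxes. This section shows how these features change with $n$. Throughout, $P=\emptyset$. In the examples the ratios need not be sorted.

### 6.1. NUMBER OF FACETS

**THEOREM 6.1.** *If $P=\emptyset$ and $0<r_i<1$ for all $i$, then the number $F$ of facets of either envelope satisfies $n!/6^n\le F\le n!$. The list in Theorem 3.1 therefore has at most $90^nF=F^{1+o(1)}$ members.*

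*Proof.* Every cell has volume at least $1/n!$, which gives the upper bound.

Fix a facet and order the coordinates by decreasing $\gamma_i/a_i$. By Lemma 2.3(b), a positive contact is an initial segment.

Let $S$ be a negative contact, let $\lambda=r^S$, and let $B$ be the initial segment $\{i:u_i(\lambda)>0\}$. By statement (A.2) in the appendix, $S$ maximizes $\sum_{i\in S}u_i(\lambda)$ over the negative vertices, and all maximizers have the same value $a(S)$. Suppose that $S\triangle B$ contains two elements $i,j$. Changing both increases the sum by $|u_i(\lambda)|+|u_j(\lambda)|$, so both terms vanish and $i,j\in S$. Then $S\setminus\{i,j\}$ is a maximizer with a smaller value of $a$, a contradiction.

Thus every contact differs from an initial segment in at most one coordinate. The volume-preserving map $t\mapsto(t_1-t_2,\dots,t_{n-1}-t_n,t_n)$ sends the cell into the $\ell_1$ ball of radius $3$. This ball has volume $6^n/n!$, which gives the lower bound. ∎

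Some asymmetry is needed. On $[-1,1]^n$ each envelope has at most $2^{n-1}+1$ facets (Adams et al., 2019).

### 6.2. SHAPE OF THE FACETS

By Theorem 3.1 and Lemma 2.1, a facet has at most $(3n+1)/2$ contacts when the ratios are distinct and positive. The next proposition shows that this bound is sharp, and that the determinants arising in (2.1) can be exponentially large.

**PROPOSITION 6.2.** *(a) For every odd $n$ there is a box with $P=\emptyset$ and distinct positive ratios for which some facet has $(3n+1)/2$ contacts.*

*(b) For $n=4k$, the convex envelope on $[-1,3]^n$ has a facet whose cell is a simplex of volume $3^k/n!$.*

*Proof.* In both parts $\sigma=1$, so the negative vertices are the sets of odd size.

(a) Let $n=2k+1$, $r_1=1$, $Y_i=\{2,\dots,2i+1\}$ and $\lambda_i=r^{Y_i}$, with $Y_0=\emptyset$. For $i=k,\dots,1$ in turn, choose ratios in $(0,1)$, all distinct, with
$$(1/r_{2i}-1)(1/r_{2i+1}-1)=4\lambda_k/\lambda_i .$$
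This is possible because the right side involves only ratios already chosen. Put $\eta=2\lambda_k$ and define
$$L(\emptyset)=\eta-1,\qquad\gamma_1=-\eta,\qquad\gamma_j=\lambda_{i-1}(1-r_j)-\eta\quad(j\in\{2i,2i+1\}).$$
Since $2\eta=\lambda_{i-1}(1-r_{2i})(1-r_{2i+1})$, we have $\gamma_j>0$ for $j>1$ and $\gamma_{2i}+\gamma_{2i+1}=\lambda_{i-1}-\lambda_i$.

Let $S\subseteq Y_k$ contain exactly one member of $s$ of the pairs. Order the letters pair by pair, with members of $S$ first in each pair. Inequality (5.1) gives $L(S)\le-r^S+(1-s)\eta$. So $L\le f$ at $S$ when $s$ is odd, and at $S\cup\{1\}$ when $s$ is even. This covers all negative vertices.

Also $L(Y_k)=\lambda_k=f(Y_k)$, so $L$ is a minorant by Lemma 2.3(a). Its contacts include $Y_k$, the $k+1$ sets $Y_i\cup\{1\}$, and the $2k$ sets $Y_{i-1}\cup\{j\}$ with $j\in\{2i,2i+1\}$. These $3k+2$ vertices affinely span $\mathbb R^n$.

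(b) Here every ratio equals $\rho=1/3$. Put $Y_i=\{1,\dots,4i\}$, $z_k=1$ and $z_{i-1}=-(4\rho+\rho^4z_i)/3$, so that $|z_i|\le1$. Define
$$L(\emptyset)=z_0,\qquad\gamma_j=\rho^{4i-4}(\rho+\rho^4z_i)/3\quad(j\in Y_i\setminus Y_{i-1}).$$
Then $L(Y_i)=\rho^{4i}z_i$. The slopes are positive and decrease strictly from group to group, and $f$ depends only on cardinality. So it suffices to test initial segments.

At size $4i-3$ we have $L=f$. At size $4i-1$ we have $L<f$, because $3\rho^2+2\rho^3z_i<1$. Finally $L(N)=f(N)$. By Lemma 2.3, $L$ is a minorant whose contacts are $N$ and the $n$ sets $Y_{i-1}\cup\{j\}$ with $j\in Y_i\setminus Y_{i-1}$.

Subtracting these $n$ vertices from $N$ gives a block triangular matrix. Each diagonal block is the $4\times4$ matrix with zero diagonal and ones elsewhere, and has determinant $-3$. ∎

### 6.3. RIKUN'S FACETS AND THE NUMBER OF CASES

The functions $H_U$ of (3.6), defined in the same way for any $n$, are the tangent hyperplanes considered by Rikun (1997). They alone distinguish a very large number of cases.

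**PROPOSITION 6.3.** *Let $k\ge3$ be odd and $n=2k-1$. As $r$ ranges over $(0,1)^n$, with $P=\emptyset$ and $\sigma=-1$, at least $2^{(k-1)(k-2)/2}$ different subdivisions of the cube occur.*

*Proof.* Let $|U|=k$, so that $U$ is positive. Put $q_j=1/r_j$ for $j\in U$ and $q_j=r_j$ otherwise. By Proposition 5.2, $H_U$ is a facet if and only if
$$\prod_{j\in J}q_j\le\sum_{j\in J}(1+q_j)-1\quad\text{for all $J\subseteq N$ of odd size at least }3.\tag{6.1}$$
The subdivision determines whether $H_U$ is a facet, since this happens exactly when one cell contains $U$ and all its neighbours.

Choose $q>1$ with $q^k=k(1+q)-1$, and first take all ratios equal to $1/q$. The function $s\mapsto q^s-s(1+q)+1$ is strictly convex and vanishes at $s=1$ and $s=k$. Elements of $J\setminus U$ decrease the left side of (6.1) and increase the right side. If $J\cap U=\emptyset$, the left side is below $1$ and the right side is above $1$. Hence (6.1) is an equality for $J=U$ and is strict for every other $J$.

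Now set $1/r_j=q+\epsilon\delta_j$ with $\epsilon>0$ small. For $J=U$, the left side minus the right side is $\epsilon(q^{k-1}-1)\delta(U)+O(\epsilon^2)$. So when $\delta(U)\ne0$, the function $H_U$ is a facet exactly if $\delta(U)<0$.

Let $U$ consist of $n$ and one member of each pair $\{2i-1,2i\}$, $1\le i\le k-1$. The sign of $\delta(U)$ can be any threshold function of these $k-1$ binary choices. There are at least $2^{d(d-1)/2}$ threshold functions of $d$ variables (Muroga, 1971). ∎

These subdivisions also occur on faces of cubes of higher dimension. So $2^{\Omega(n^2)}$ cases arise in degree $n$, even up to symmetries of the cube. A table of all of them would be far longer than the list in Theorem 3.1.

## 7. Conclusions

For every box containing the origin, and in every degree, the facets of both envelopes of $x_1\cdots x_n$ are the hyperplanes (2.1) that satisfy (3.1) and (3.2). On boxes with no symmetric interval and no zero bound, the number of candidates is $F^{1+o(1)}$, where $F$ is the number of facets.

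If some interval contains zero and others do not, the only further input is the set of facets for products of the one-signed variables. This input is known for up to three such variables, and we do not determine it beyond that. In degree four, all facets have closed forms on every box with a mixed variable.

## Appendix

*Proof of Proposition 1.1.* (a) The monomial equals $|C|f(S)$ at the vertex $S$. By multilinearity, its value at $t$ is the mean of its vertex values under independent coordinates with means $t_i$. So an affine function underestimates it on the box exactly when it does so at the vertices.

(b) Take $t$ in the interior of the cell of $L$, and choose a facet $L^\nu$ for $r^\nu$ whose cell contains $t$. Pass to a subsequence with a fixed contact set $\mathcal C$. Since $\mathcal C$ spans, $L^\nu$ converges to a minorant $L'$ equal to $f$ on $\mathcal C$. As $t\in\operatorname{conv}\mathcal C$, we have $L'(t)\ge L(t)$. But $L'\le L$ on the cell of $L$, and $t$ is interior to it. Hence $L'=L$. ∎

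*Proof of Lemma 2.1.* For $n\ge2$, (W1) and (W2) imply that the letter $n$ occurs once, in an interior position. Delete it, and merge its neighbours if they are equal, keeping any mark. The result is a word on $n-1$ letters, so the length is at most $2n-1$ by induction.

Conversely, a word on $j$ letters has at most $2j-2$ gaps in which to insert a new letter. It has at most $2j-1$ positions to split, and splitting one of the $j$ marked positions leaves two choices for the mark. There are thus at most $5j-3$ extensions, and at most $5^{n-1}(n-1)!$ words.

Let $P=\emptyset$. If $B_s$ is negative and $1\le s<k$, then $V_s=V_{s+1}=B_s$. At each of the $n-1$ positions $s$ where one of $2,\dots,n$ is marked, one of $B_{s-1},B_s$ is negative. An index is counted at most twice in this way. Hence
$$|\mathcal V(\omega)|\le2n-1-(n-1)/2=(3n-1)/2.$$
A word has at most $n$ caps, so there are at most $5^{n-1}n!\,2^{(3n+1)/2}\le15^nn!$ simplices.

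In (2.1), position $s$ carries equations in $y_{s-1},y_s,\gamma_{e_s}$ only. An equation for $y_0$ is assigned to position $1$. If the largest letter is at position $s$, then $\gamma_{e_s}$ and $y_{s-1}$ occur only at positions $s-1$ and $s$. Eliminate them and merge these positions. If $e_{s-1}=e_{s+1}$, also eliminate $y_s$ and merge position $s+1$.

The new system has the same form for the shorter word. Each position needs at most three independent equations, unless an inconsistency is found. So each letter costs $O(1)$ operations, including back substitution. The solution exists and is unique exactly when the $n+1$ chosen vertices are affinely independent. ∎

*Proof of Lemma 2.2.* Consider first a generic pair. The numbers $a_1<\dots<a_m$ are positive, so the minimizer of $|u_i(\lambda)|$ over $M$ is unique except at finitely many $\lambda$. It is $1$ when $|\lambda|$ is large, and it is $i$ near the zero of $u_i$.

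For $i<j$ in $M$, the quadratic $u_j^2-u_i^2$ is convex. If it is negative at two points, it is negative between them. This gives (W2), so the recorded sequence is a word. Generic pairs are dense and there are finitely many words, so every slope has a word.

Write $u_\lambda(S)=\sum_{i\in S}u_i(\lambda)$. The set $B=\{i:u_i(\lambda)>0\}$ maximizes $u_\lambda$ over all vertices. If $B$ is positive, a best negative vertex is obtained by changing the coordinate of $M$ with the least $|u_i(\lambda)|$. During position $s$ the set $B$ is $B_{s-1}$ or $B_s$, and in either case the resulting negative vertex is $V_s$. Hence
$$\text{for every $\lambda$, some member of $\mathcal V(\omega)$ maximizes $u_\lambda$ over the negative vertices.}\tag{A.1}$$
By continuity, (A.1) holds for every word of every slope whenever all ratios are positive.

Assume that all ratios are positive. Let $S$ maximize $L-f$ over the negative vertices, and put $\lambda=r^S$. Convexity of the exponential gives $r^{S'}\ge\lambda\big(1-a(S')+a(S)\big)$, strictly unless $a(S')=a(S)$. For negative $S'$ it follows that
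$$0\ge(L-f)(S')-(L-f)(S)\ge u_\lambda(S')-u_\lambda(S).$$
Therefore, among the negative vertices,
$$\text{$S$ maximizes $u_\lambda$, and every maximizer $S'$ of $u_\lambda$ maximizes $L-f$ and has $a(S')=a(S)$.}\tag{A.2}$$
By (A.1), some $V\in\mathcal V(\omega)$ is such a maximizer.

Suppose that $r_1>\dots>r_m$ and $V\ne S$. Then $S\triangle V$ contains a set $J$ consisting of one element of $P$ or two elements of $M$. The vertices $S\triangle J$ and $V\triangle J$ are negative, and their values of $u_\lambda$ have the same sum as those of $S$ and $V$. Both are therefore maximizers, and $a(S\triangle J)=a(S)$. This requires $a_p=0$ for some $p\in P$, or $a_i=\pm a_j$ for distinct $i,j\in M$. Both are impossible, so $S=V$.

Finally, if $r_m=0$, the equality of the maxima over $\mathcal V(\omega)$ and over all negative vertices passes to the limit from the generic pairs that record $\omega$. ∎

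*Proof of Lemma 2.3.* Let $S$ be positive with $L(S)>0$. For $i\in M$ we have $L(S\triangle\{i\})\le0<L(S)$. So $\gamma_i>0$ on $S\cap M$ and $\gamma_i<0$ on $M\setminus S$. Thus $S\cap M=W\cap M$, and $W$ is positive.

Adding an element $p\in W\setminus S$ does not decrease $L$, and it multiplies $f$ by $r_p\in(0,1)$. A violation at $S$ therefore gives a violation at $S\cup W$. This proves (a).

Under the assumptions of (b), a positive contact has $L(S)=f(S)>0$. The same argument shows that it contains $W$ and agrees with $W$ on $M$. If there is such a contact, then $T\mapsto L(W\cup T)/r^W$ is a minorant of $r^T$ on the subsets of $P\setminus W$. The polyhedron of these minorants is pointed. Any vertex of the smallest face containing this minorant is the required $\ell$. If there is no positive contact, any $\ell$ will do. ∎
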